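\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\bt}{\mathbf t}
\newcommand{\bh}{\mathbf h}
\newcommand{\bp}{\mathbf p}
\newcommand{\by}{\mathbf y}

\title{Sharp Thresholds for Optimal Pure Strategies\\ in a Discrete Search Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Hider picks one of $n$ boxes, and a Searcher tries to find him in the least expected time. A look in box $i$ takes time $t_i$ and overlooks the Hider with probability $r_i\in(0,1)$. Bui, Lidbetter and Lin proved that the Searcher has an optimal pure strategy if the Hider's equalizing strategy is optimal and the $r_i$ have a common power $r\ge 1-1/n$. We show that an optimal pure strategy exists for all search times if and only if every two of the $r_i$ have a common power of at least $1/2$. Our main result goes below $1/2$. When all the $r_i$ equal $r$, the normalized search times that admit an optimal pure strategy have positive Lebesgue measure if $r>(n!)^{-1/(n-1)}\sim e/n$, and contain an open set if $r>(n!)^{-1/(2n-2)}$. The first threshold is sharp: below it they form a null set of Hausdorff dimension $\log n!/\log(1/r)$. The existence results extend to unequal $r_i$ with a common power $r<1/2$, provided the equalizing strategy and a pure search strategy are both optimal for at least one vector of search times.
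\end{abstract}

\section{Introduction}

A searcher who faces an intelligent opponent usually expects to have to randomize, since a fixed plan favors the places it visits first. When detection is imperfect, however, each place is visited many times, and later visits can compensate for earlier ones. If the compensation is exact, a plan that is announced in advance can do as well as any randomized one. This paper asks when that happens.

We study the game of \cite{Bram}, in the version with search times due to \cite{CLG}. A Hider chooses one of $n$ boxes and a Searcher opens boxes until she finds him. Each box has a search time and a detection probability, and the payoff is the expected duration of the search. \cite{CLG} proved that the Searcher can play optimally by mixing at most $n$ search sequences, and \cite{CL} gave an algorithm for computing optimal strategies. See \cite{Lid} for a survey.

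\cite{Ruckle} found an optimal pure strategy for identical boxes with detection probability $1/2$. The strongest general result we know of is Theorem~10 of \cite{BLL}. It gives an optimal pure strategy when the Hider's equalizing strategy is optimal and the overlook probabilities have a common power $r\ge1-1/n$. Its proof writes a probability vector as a vector of discounted frequencies, as \cite{Sorin} did for repeated games. \cite{BLL} also reach $r\ge1/2$ for two boxes and for identical boxes, and show that identical boxes allow no smaller $r$. For $r<1/2$ they give isolated examples with two and three boxes, and \cite{CLG} give another with two.

We strengthen their existence theorem in two ways, always assuming that the detection probabilities lie in $(0,1)$. First, we determine which detection probabilities admit an optimal pure strategy for \emph{all} search times. The condition is that every two overlook probabilities have a common power of at least $1/2$, and nothing is assumed about the Hider's optimal strategy.

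Second, we show that optimal pure strategies persist far beyond this range. Suppose all detection probabilities equal $q$, so that the earlier theorem requires $q\le1/n$. We prove that the search times admitting an optimal pure strategy have positive measure if
\[
q<1-(n!)^{-1/(n-1)}=1-\frac{e+o(1)}{n},
\]
and have measure zero if $q$ exceeds this threshold. In the latter case we find their Hausdorff dimension. If $q<1-(n!)^{-1/(2n-2)}$, they contain an open set. These existence results are not constructive. They have versions for unequal overlook probabilities with a common power, which require one instance where both the equalizing strategy and a pure strategy are optimal.

The second set of results rests on identifying the relevant search times as a nonlinear image of a self-similar set of matrices. We use a theorem of \cite{Hochman} to study the linearizations of this map, and pass to the map itself following an idea of \cite{HS}. Positive measure comes from the convolution method of \cite{Shm} and \cite{SS}; see \cite{Yu} for related results on radial projections. These works do not settle our problem directly, because our self-similar set involves no rotations and the linearizations are dictated by the game. The main additional step is a counting bound for permutations, Lemma~\ref{lem:count}.

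Section~\ref{sec:prelim} defines the game and puts the payoffs in matrix form. Section~\ref{sec:all} proves the criterion for all search times, Theorem~\ref{thm:all}. Section~\ref{sec:below} builds up to our main result, Theorem~\ref{thm:main}, and Section~\ref{sec:equal} applies it to equal detection probabilities. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Game and Its Optimal Strategies}

The boxes are $[n]=\{1,\dots,n\}$, with $n\ge2$. Box $i$ has search time $t_i>0$, detection probability $q_i\in(0,1)$ and overlook probability $r_i=1-q_i$. Outcomes of different searches are independent. A pure Searcher strategy is a sequence $\xi\in[n]^\infty$, and a mixed strategy $\theta$ is a countable mixture of such sequences. If the Hider is in box $i$, the expected time to find him is $u(i,\xi)$ or $u(i,\theta)$. The Hider maximizes this payoff and the Searcher minimizes it.

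Let $\bp$ be a Hider mixed strategy with positive entries, and let $y_i$ be proportional to $p_iq_i/t_i$. For $a\ge0$, call the $(a+1)$st search of box $i$ the \emph{look} $(i,a)$, and call $y_ir_i^a$ its \emph{level}. The best responses to $\bp$, known as \emph{Gittins search sequences}, list all looks in non-increasing order of level \citep[see][]{Matula,CLG}. They depend only on $\by$ and the $r_i$, so we also call them \emph{$\by$-sequences}. The Hider's \emph{equalizing strategy} $\bp^*$ has $p_i^*$ proportional to $t_i/q_i$, and corresponds to $\by=\mathbf 1$.

\begin{theorem}[\citealp{CLG}]\label{thm:CLG}
Both players have optimal strategies, and every optimal Hider strategy has positive entries. Strategies $\bp$ and $\theta$ are both optimal if and only if $\theta$ mixes only Gittins search sequences against $\bp$ and $u(1,\theta)=\dots=u(n,\theta)$.
\end{theorem}

\subsection{The Payoffs in Matrix Form}

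Let $\cA$ be the space of antisymmetric $n\times n$ matrices, with inner product $\sum_{i<j}A_{ij}B_{ij}$. For an ordering $\sigma$ of some of the boxes, define $S(\sigma)\in\cA$ by setting $S(\sigma)_{ij}=1$ if $j$ precedes $i$ in $\sigma$, $S(\sigma)_{ij}=-1$ if $i$ precedes $j$, and $S(\sigma)_{ij}=0$ otherwise.

Fix $\by$, and let $I_\lambda$ be the set of boxes that have a look of level $\lambda$. A $\by$-sequence $\xi$ is specified by an ordering $\sigma_\lambda$ of $I_\lambda$ for each level $\lambda$. Put
\[
A(\xi)=\sum_\lambda\lambda S(\sigma_\lambda),\qquad h_i=y_i/q_i .
\]

\begin{lemma}\label{lem:payoff}
There is a matrix $Q$ with positive definite symmetric part, depending only on $\by$ and the $r_i$, such that every $\by$-sequence $\xi$ satisfies
\[
2h_i\,u(i,\xi)=\big((Q+A(\xi))\bt\big)_i,\qquad i\in[n].
\]
\end{lemma}

\begin{proof}
A Hider in box $i$ is found by look $(i,a)$ with probability $q_ir_i^a$. Hence
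\[
h_iu(i,\xi)=\sum_jt_j\sum_{a,b\ge0}y_ir_i^a\,\mathbf 1\{(j,b)\text{ is no later than }(i,a)\}.
\]
If the two looks have different levels, twice the indicator is $1+\operatorname{sgn}(y_jr_j^b-y_ir_i^a)$. If they are distinct and both have level $\lambda$, it is $1+S(\sigma_\lambda)_{ij}$. If they coincide, it is $2$. So the formula holds with
\[
Q_{ij}=\sum_{a,b\ge0}y_ir_i^a\big(1+\operatorname{sgn}(y_jr_j^b-y_ir_i^a)\big)+h_i\mathbf 1\{i=j\}.
\]
Let $N_i(x)$ be the number of looks in box $i$ of level greater than $x$. Then
\[
\frac{Q_{ij}+Q_{ji}}2-h_i\mathbf 1\{i=j\}=\sum_{a,b\ge0}\min(y_ir_i^a,y_jr_j^b)=\int_0^\infty N_i(x)N_j(x)\,dx<\infty .
\]
The symmetric part of $Q$ is therefore a Gram matrix plus a positive diagonal matrix.
\end{proof}

\section{Optimal Pure Strategies for All Search Times}\label{sec:all}

For $i\ne j$, let $\rho_{ij}$ be the largest number that is a positive integer power of both $r_i$ and $r_j$. If there is no such number, let $\rho_{ij}=0$.

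\subsection{Existence}

The next lemma breaks ties greedily, one level at a time. Cancelling cycles, as in network flows, lets us treat the pairs of boxes separately.

\begin{lemma}\label{lem:purify}
Suppose $\rho_{ij}\ge1/2$ for all $i\neq j$. For every positive $\by$ and every mixture $\theta$ of $\by$-sequences, there is a $\by$-sequence $\xi$ with $u(i,\xi)=u(i,\theta)$ for all $i$.
\end{lemma}

\begin{proof}
List the levels as $\lambda_1>\lambda_2>\cdots$. Let $c^k_{ij}$ be the sum of those $\lambda_l$ with $l\ge k$ and $i,j\in I_{\lambda_l}$, and put
\[
Y_k=\{A\bt: A\in\cA,\ |A_{ij}|\le c^k_{ij}\text{ for all }i\ne j\}.
\]
We claim that for each $z\in Y_k$ there is an ordering $\sigma$ of $I_{\lambda_k}$ with $z-\lambda_kS(\sigma)\bt\in Y_{k+1}$.

Among the matrices $A$ that witness $z\in Y_k$, choose one minimizing $\sum_{i<j}|A_{ij}|$. Draw an arc from $j$ to $i$ whenever $A_{ij}>0$. Suppose there were a directed cycle. For each of its arcs, decrease $A_{ij}$ and increase $A_{ji}$ by $\varepsilon/(t_it_j)$. This leaves $A\bt$ unchanged and, for small $\varepsilon$, contradicts minimality. Hence the boxes can be ordered so that every arc points forward. Let $\sigma$ be the induced ordering of $I_{\lambda_k}$, so that $A_{ij}S(\sigma)_{ij}\ge0$.

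If $i,j\in I_{\lambda_k}$ are distinct, then $\lambda_k\rho_{ij}^m$ is a level of both boxes for every $m\ge1$. Thus $c^{k+1}_{ij}\ge\lambda_k\rho_{ij}/(1-\rho_{ij})\ge\lambda_k$, and
\[
|A_{ij}-\lambda_kS(\sigma)_{ij}|=\big||A_{ij}|-\lambda_k\big|\le\max(c^k_{ij}-\lambda_k,\lambda_k)=c^{k+1}_{ij}.
\]
For every other pair, $S(\sigma)_{ij}=0$ and $c^{k+1}_{ij}=c^k_{ij}$. This proves the claim.

The vector $z=\sum_{\xi'}\theta(\xi')A(\xi')\bt$ lies in $Y_1$. Apply the claim for $k=1,2,\dots$ in turn. The sets $Y_k$ shrink to $\{0\}$, so we obtain a $\by$-sequence $\xi$ with $A(\xi)\bt=z$. Lemma~\ref{lem:payoff} completes the proof.
\end{proof}

\subsection{Non-existence and the Exact Criterion}

\begin{lemma}\label{lem:none}
If $\rho_{12}<1/2$, there are search times for which the Searcher has no optimal pure strategy.
\end{lemma}

\begin{proof}
First let $n=2$ and $\by=\mathbf 1$. Let $\theta$ be the equal mixture of the sequence that breaks all ties in favor of box $1$ and the sequence that breaks them all in favor of box $2$. The matrices $A(\cdot)$ of these two sequences sum to zero.

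Suppose the Hider is in box $1$. The look $(2,b)$ takes place with probability $r_1^a$, where $(1,a)$ is the next look in box $1$. The ordering by level gives $r_1^a\le r_2^b$, and this is strict for $b=0$ if box $1$ is searched first. Summing over $b$, and arguing symmetrically for box $2$, we get
\[
u(1,\theta)=\frac{t_1}{q_1}+\frac{t_2}{q_2}-a_1t_2,\qquad u(2,\theta)=\frac{t_1}{q_1}+\frac{t_2}{q_2}-a_2t_1,
\]
where $a_1,a_2>0$ do not depend on $\bt$. Take $\bt=(a_1,a_2)$. By Theorem~\ref{thm:CLG}, $\bp^*$ and $\theta$ are optimal, and an optimal pure strategy $\xi$ would be a $\mathbf 1$-sequence with the same payoffs as $\theta$. Lemma~\ref{lem:payoff} would then give $A(\xi)_{12}=0$. But ties occur only at the levels $1,\rho_{12},\rho_{12}^2,\dots$, so $|A(\xi)_{12}|\ge1-\rho_{12}/(1-\rho_{12})>0$.

Now let $n>2$. Keep these $t_1,t_2$, and let $V$ be the value of the two-box game. For an integer $M$, set $t_3=\dots=t_n=M^{-2}$, and let $V_M$ be the value of the resulting game. Before every look of $\theta$, insert $M$ looks in each of the boxes $3,\dots,n$. Each inserted block takes time $b=(n-2)/M$. The new strategy has payoff at most $V(1+b/\min(t_1,t_2))$ against boxes $1$ and $2$, and at most $(b+r_i^M\max(t_1,t_2))/(1-r_i^M)$ against a box $i\ge3$. Hence $\limsup_MV_M\le V$.

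Suppose each of these games had an optimal pure strategy. Such a strategy searches every box infinitely often. Deleting its looks in boxes $3,\dots,n$ gives $\xi^M\in\{1,2\}^\infty$ with both payoffs at most $V_M$. A subsequence of the $\xi^M$ converges term by term to some $\xi$. Since
\[
u(i,\xi)=\sum_{k\ge1}t_{\xi_k}\,r_i^{\#\{l<k:\ \xi_l=i\}},
\]
Fatou's lemma gives $u(i,\xi)\le V$ for $i=1,2$. This contradicts the two-box case.
\end{proof}

\begin{theorem}\label{thm:all}
Let $q_1,\dots,q_n\in(0,1)$. The Searcher has an optimal pure strategy for every choice of search times if and only if $\rho_{ij}\ge1/2$ for all $i\ne j$.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:none}. For sufficiency, apply Lemma~\ref{lem:purify} to an optimal pair of strategies given by Theorem~\ref{thm:CLG}.
\end{proof}

If all the $r_i$ have a common power $r$, then $\rho_{ij}\ge r$. So Lemma~\ref{lem:purify} and Theorem~\ref{thm:all} contain the existence statements, parts (i) and (iii), of Theorem~10 of \cite{BLL}. The pairwise condition can hold even when $r$ is tiny.

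\begin{example}
Let $n=10$ and $r_i=x^i$. Then $\rho_{ij}=x^{\operatorname{lcm}(i,j)}$, so the condition of Theorem~\ref{thm:all} is $x^{90}\ge1/2$. At equality, the largest power common to all ten boxes is $r=x^{2520}=2^{-28}$.
\end{example}

\section{Optimal Pure Strategies Below One Half}\label{sec:below}

Throughout this section we assume that $r_i^{k_i}=r<1/2$ for some positive integers $k_1,\dots,k_n$. We take $\by=\mathbf 1$, so that $h_i=1/q_i$, and write
\[
d=n-1,\qquad s=\frac{\log n!}{\log(1/r)}.
\]
The unit of time is irrelevant, so we restrict $\bt$ to the hyperplane $E=\{\bt:\bh\cdot\bt=1\}$, which we identify with $\R^d$. Let $\Sigma$ be the set of positive vectors in $E$, and define
\[
\cP=\{\bt\in\Sigma:\ \bp^*\text{ is optimal and the Searcher has an optimal pure strategy}\}.
\]
We write $f\omega$ for the image of a measure $\omega$ under a map $f$, and $\Ball(z,\delta)$ for a closed ball. The notation $a\asymp b$ means $a=O(b)$ and $b=O(a)$. Constants may depend on the game and on objects already fixed, but never on the scale parameters $m$, $\delta$ and $R$.

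\subsection{Search Times as the Image of a Self-Similar Set}

Suppose $\cP$ is non-empty. Fix $\bt^0\in\cP$ and an optimal pure strategy $\xi^0$ for it. All $n$ boxes tie at the levels $1,r,r^2,\dots$. Consider the $\mathbf 1$-sequences that break these ties by arbitrary permutations $\sigma_0,\sigma_1,\dots$ of $[n]$, and break all other ties as $\xi^0$ does. For these sequences,
\[
Q+A(\xi)=Q_0+\sum_{j\ge0}r^jS(\sigma_j),
\]
where $Q_0$ is a fixed matrix with the same symmetric part as $Q$.

Let $\cK\subset\cA$ be the compact set of all sums $\sum_jr^jS(\sigma_j)$. Let $\mu$ be the law of this sum when the $\sigma_j$ are independent and uniform; its support is $\cK$. For a word $w=(\sigma_0,\dots,\sigma_{m-1})$ of length $m$, put
\[
f_w(B)=\sum_{j<m}r^jS(\sigma_j)+r^mB,\qquad\mu_w=f_w\mu .
\]
Then $\mu$ is the average of the $\mu_w$ over the words of length $m$.

For every $A\in\cA$, the matrix $Q_0+A$ has positive definite symmetric part. It is therefore invertible, with $\bh\cdot(Q_0+A)^{-1}\bh>0$, and we can define a smooth map $\Phi:\cA\to E$ by
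\[
\Phi(A)=\frac{(Q_0+A)^{-1}\bh}{\bh\cdot(Q_0+A)^{-1}\bh}.
\]
Let $L_A:\cA\to\R^d$ be its derivative at $A$.

\begin{lemma}\label{lem:Phi}
\begin{enumerate}[(i)]
\item For $\bt\in E$, we have $\Phi(A)=\bt$ if and only if $(Q_0+A)\bt$ is a multiple of $\bh$.
\item We have $\bt^0\in\Phi(\cK)\cap\Sigma\subseteq\cP$, with equality of the two sets if the $k_i$ are pairwise coprime.
\item The map $L_A$ is onto, and its kernel is $\{B:B\,\Phi(A)=0\}$. In particular, $\Phi$ is an open map.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) restates the definition. By Theorem~\ref{thm:CLG} and Lemma~\ref{lem:payoff}, a vector $\bt\in\Sigma$ lies in $\cP$ exactly when $(Q+A(\xi))\bt$ is a multiple of $\bh$ for some $\mathbf 1$-sequence $\xi$. If the $k_i$ are pairwise coprime, then $r^{a/k_i}=r^{b/k_j}$ with $i\neq j$ forces $a/k_i$ to be an integer, so there are no other ties. This gives (ii).

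For (iii), let $\bt=\Phi(A)$. If $B\bt=0$, then $\Phi$ is constant on the line $A+\R B$ by (i), so $L_AB=0$. Conversely, suppose $L_AB=0$. Differentiating the relation in (i) in the direction $B$ gives $B\bt=c\bh$ for some $c$, and then $c=\bt\cdot B\bt=0$. Finally, $B\mapsto B\bt$ maps $\cA$ onto $\bt^\perp$, as the matrices $x\bt^{\mathsf T}-\bt x^{\mathsf T}$ show. Since $L_A$ has the same kernel, it also has rank $d$.
\end{proof}

We next show that $\Phi\mu$ puts little mass near any algebraic hypersurface. Estimates of this kind are familiar from \cite{KLW}. Let $\|P\|$ be the largest absolute value of a coefficient of a polynomial $P$.

\begin{lemma}\label{lem:poly}
For each $D$ there are $C,\alpha>0$ such that every nonzero homogeneous polynomial $P$ of degree $D$ on $\R^n$ satisfies
\[
\mu\{A:|P(\Phi(A))|<\varepsilon\|P\|\}\le C\varepsilon^\alpha\qquad\text{for all }\varepsilon>0.
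\]
\end{lemma}

\begin{proof}
Split the positions $j\ge0$ into infinite classes, one for each pair of boxes. At the positions assigned to a pair, allow only two permutations, which differ by exchanging these two boxes in adjacent places. In the coordinates $(A_{ab})_{a<b}$, the resulting subset of $\cK$ is a product of infinite sets. So no nonzero polynomial vanishes on $\cK$, and $\|F\|_\cK=\max_\cK|F|$ is a norm on the polynomials $F$ of degree at most $Dd$ on $\cA$.

This space is finite-dimensional, so the Lipschitz constant of $F$ on $\cK$ is $O(\|F\|_\cK)$. Hence there is a fixed $m\ge1$ such that each $F$ satisfies $|F|\ge\|F\|_\cK/2$ on $f_w(\cK)$ for some word $w$ of length $m$. The linear maps $F\mapsto F\circ f_w$ are invertible, so there is also $c\in(0,1)$ with $\|F\circ f_w\|_\cK\ge c\|F\|_\cK$ for all $F$ and all words of length $m$. Let $g(\varepsilon)=\sup_{F\neq0}\mu\{|F|<\varepsilon\|F\|_\cK\}$. Averaging over $w$ gives
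\[
g(\varepsilon)\le\big(1-(n!)^{-m}\big)\,g(\varepsilon/c)\qquad\text{for }\varepsilon\le1/2 .
\]
Iterating, $g(\varepsilon)=O(\varepsilon^\alpha)$ for some $\alpha>0$.

Apply this to $F(A)=P(\operatorname{adj}(Q_0+A)\bh)$. This equals $P(\Phi(A))$ times a continuous nowhere zero function that does not depend on $P$. Since $\Phi$ is open and $P$ is homogeneous, the linear map $P\mapsto F$ is injective. So $\|F\|_\cK\asymp\|P\|$, and the lemma follows.
\end{proof}

\subsection{The Linearized Problem}

We will need to split the ties into groups. For $N\ge1$ and a non-empty $J\subseteq\{0,\dots,N-1\}$, let $\mu_J$ be the law of $\sum r^jS(\sigma_j)$, where the sum is restricted to $j$ with $j\bmod N\in J$. Put $\beta=r^N$ and $s_J=s|J|/N$. Let $X_m$ be the set of values of this sum when it is further restricted to $j<Nm$.

Take two choices of the permutations in such a finite sum, and suppose they order boxes $a$ and $b$ differently for the first time at position $j$. Since $r<1/2$, the $(a,b)$ entries of the two sums differ by at least $2r^j(1-2r)/(1-r)>0$. Hence $|X_m|=(n!)^{|J|m}$, and each nonzero entry of a difference of two elements of $X_m$ has absolute value at least a constant times $\beta^m$.

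The next lemma bounds the number of payoff vectors near an affine subspace. The bound is the number one gets by permuting just $\ell+1$ boxes.

\begin{lemma}\label{lem:count}
Fix $N$ and $J$. There is $C$ such that the following holds for $\mu$-almost every $A$, with $\bt=\Phi(A)$, and for all sufficiently large $m$. If $0\le\ell<d$, $X\subseteq X_m$, and the vectors $B\bt$ for $B\in X$ all lie within $e^{-Cm}$ of one $\ell$-dimensional affine subspace, then
\[
|X|\le\big((\ell+1)!\big)^{|J|m}.
\]
\end{lemma}

\begin{proof}
Give the variable $t_i$ weight $2^i$, and the pair $\{i,j\}$ weight $2^i+2^j$. Different pairs have different weights. The \emph{leading pair} of a nonzero $B\in\cA$ is the heaviest pair with $B_{ij}\ne0$.

Suppose $B^1,\dots,B^{\ell+1}$ are differences of elements of $X_m$ whose leading pairs are distinct and form a forest on $[n]$. Consider the $n\times(\ell+1)$ matrix of polynomials whose $a$th column is
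\[
\operatorname{diag}(\bt)B^a\bt=\sum_{i<j}B^a_{ij}\,t_it_j\,(\mathbf e_i-\mathbf e_j).
\]
The vectors $\mathbf e_i-\mathbf e_j$ of a forest are independent, so some $\ell+1$ rows give them a nonzero integer determinant. Let $P(\bt)$ be the minor of our matrix on these rows. It is homogeneous of degree $2\ell+2$. When it is expanded by multilinearity, the unique term of largest weight takes the leading pair from every column. So $\|P\|$ is at least the absolute value of the product of the leading entries.

Thus, for some $C_1$, at most $e^{C_1m}$ polynomials arise in this way, and each has $\|P\|\ge e^{-C_1m}$. By Lemma~\ref{lem:poly} and the Borel--Cantelli lemma, there is $C_2$ such that, for almost every $A$ and all large $m$, they all satisfy $|P(\Phi(A))|\ge e^{-C_2m}$. Take $C>C_2$.

Now let $X$ be as in the statement. Let $\Gamma$ be the graph on $[n]$ whose edges are the leading pairs of the nonzero differences of elements of $X$. Suppose $\Gamma$ contained a forest with $\ell+1$ edges. The corresponding bounded vectors $B^a\bt$ would lie within $2e^{-Cm}$ of an $\ell$-dimensional linear subspace. This would give $P(\bt)=O(e^{-Cm})$, which is impossible for large $m$. Hence the components of $\Gamma$ have sizes $n_1,n_2,\dots$ with $\sum_b(n_b-1)\le\ell$.

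Two distinct elements of $X$ differ on an edge of $\Gamma$. So an element of $X$ is determined by the orderings that its $|J|m$ permutations induce on the components of $\Gamma$. Each permutation has $\prod_bn_b!$ possible induced orderings. This is at most $(\ell+1)!$, because $a!\,b!\le(a+b-1)!$ for $a,b\ge1$.
\end{proof}

We combine this bound with the following known result. Let $H_j(\omega)$ be the Shannon entropy of a probability measure $\omega$ with respect to the dyadic cubes of side $2^{-j}$.

\begin{theorem}[\citealp{FH,FJ,Hochman}]\label{thm:H}
Let $0<\beta<1$, and let $Y_0,Y_1,\dots$ be independent and identically distributed vectors taking finitely many values in a Euclidean space. Let $\omega$ and $\omega^{(m)}$ be the laws of $\sum_{j\ge0}\beta^jY_j$ and $\sum_{j<m}\beta^jY_j$. Then $\log\omega(\Ball(z,\delta))/\log\delta$ tends to a constant $\dim\omega$ as $\delta\to0$, for $\omega$-almost every $z$. Moreover, at least one of the following holds.
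\begin{enumerate}[(a)]
\item There is a nonzero subspace $W$ such that $\dim\omega=\dim W+\dim\omega'$, where $\omega'$ is the orthogonal projection of $\omega$ onto $W^\perp$.
\item For every positive integer $K$, we have $\limsup_m H_{Km}(\omega^{(m)})/(m\log(1/\beta))\le\dim\omega$.
\end{enumerate}
\end{theorem}

The existence of $\dim\omega$ is due to \cite{FH}. The dichotomy is Theorem~1.5 of \cite{Hochman}, applied in the affine hull of the support of $\omega$; a point mass satisfies (b). His first alternative says that $\dim\omega$ equals either the dimension of this hull, which gives (a), or the entropy of $Y_0$ divided by $\log(1/\beta)$, which gives (b). His second says that the ratio in (b) tends to $\dim\omega$ for all large $K$. His third says that the conditional measures on the translates of some nonzero $W$ have dimension $\dim W$. This gives (a), by dimension conservation for self-similar measures without rotations \citep[Section~3]{FJ}.

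\begin{lemma}\label{lem:lin}
For $\mu$-almost every $A$, we have $\dim L_A\mu_J\ge\min(d,s_J)$ for all $N$ and $J$.
\end{lemma}

\begin{proof}
There are countably many pairs $(N,J)$, so fix one. Let $A$ and $\bt$ be as in Lemma~\ref{lem:count}. Let $\omega$ be the image of $\mu_J$ under $B\mapsto B\bt$, a measure on the $d$-dimensional space $\bt^\perp$. By Lemma~\ref{lem:Phi}(iii), it differs from $L_A\mu_J$ by a linear isomorphism. Grouping the terms in blocks of $N$ shows that $\omega$ and its projections have the form required by Theorem~\ref{thm:H}.

Among the subspaces $W\subseteq\bt^\perp$ that satisfy the equation in (a), now allowing $W=\{0\}$, choose one of largest dimension $\ell$. If $\ell=d$ we are done. Otherwise, by maximality, (a) fails for the projection $\omega'$, so (b) holds for it.

For large $K$, the points that project into a given dyadic cube of side $2^{-Km}$ lie within $e^{-Cm}$ of a translate of $W$. By Lemma~\ref{lem:count}, for large $m$ each such cube has $\omega'^{(m)}$-mass at most
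\[
\big((\ell+1)!/n!\big)^{|J|m}\le(n!)^{-(1-\ell/d)|J|m}.
\]
Here we used that $\log(\ell+1)!$ is convex in $\ell$ and vanishes at $\ell=0$. So $H_{Km}(\omega'^{(m)})\ge(1-\ell/d)|J|m\log n!$, and (b) gives $\dim\omega'\ge(1-\ell/d)s_J$. Therefore
\[
\dim\omega\ge\frac\ell d\,d+\Big(1-\frac\ell d\Big)s_J\ge\min(d,s_J).\qedhere
\]
\end{proof}

\subsection{Estimates at Small Scales}

To return from $L_A$ to $\Phi$, we need a form of Lemma~\ref{lem:lin} that survives small changes of $A$. For $0<\kappa<1$ and a compactly supported probability measure $\omega$ on $\R^d$, put
\[
Z(\omega,\delta)=\delta^{-d}\int\omega(\Ball(x,\delta))^{1+\kappa}\,dx .
\]
This is unchanged if $\omega$ is translated, or if $\omega$ and $\delta$ are scaled together. Covering a ball by boundedly many smaller ones shows that $Z$ changes by a bounded factor when $\delta$ does. The same is therefore true when the mass of $\omega$ is moved by a distance $O(\delta)$. By Fubini's theorem, the integral below lies between constant multiples of $Z(\omega,\delta/2)$ and $Z(\omega,2\delta)$, so
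\begin{equation}\label{eq:Z}
Z(\omega,\delta)\asymp\int\omega(\Ball(z,\delta))^\kappa\,d\omega(z).
\end{equation}
None of these constants depends on $\omega$ or $\kappa$. The next lemma is a version of the submultiplicativity argument of \cite{PS} and \cite{SS}.

\begin{lemma}\label{lem:Z}
\begin{enumerate}[(i)]
\item Let $\omega=\sum_wa_w\omega_w$ be a finite mixture of probability measures whose supports have diameter $O(\Delta)$. For $\delta\le\Delta$,
\[
Z(\omega,\delta)\le C\,Z(\omega,\Delta)\max_wZ(\omega_w,\delta),
\]
where $C$ depends only on $d$ and the constant in $O(\Delta)$.
\item Let $L_0:\cA\to\R^d$ be linear, with $\dim L_0\mu_J>a$. Then there are $\kappa\in(0,1)$ and $C$ such that $Z(L\mu_J,\delta)\le C\delta^{a\kappa}$ for all $\delta\le1$ and all $L$ in a neighborhood of $L_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $b(x)$ be the sum of those $a_w$ with $\omega_w(\Ball(x,\delta))>0$. H\"older's inequality gives
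\[
\omega(\Ball(x,\delta))^{1+\kappa}\le\sum_wa_w\,b(x)^\kappa\,\omega_w(\Ball(x,\delta))^{1+\kappa}.
\]
If the term for $w$ is nonzero, then $b(x)\le\omega(\Ball(z,C'\Delta))$ for every $z$ in the support of $\omega_w$, with $C'$ a constant. So in that term we may replace $b(x)^\kappa$ by $\int\omega(\Ball(z,C'\Delta))^\kappa\,d\omega_w(z)$. Now integrate over $x$ and use \eqref{eq:Z}.

For (ii), write $Z_m(L)=Z(L\mu_J,\beta^m)$. The measure $L\mu_J$ is a mixture of translated copies of itself scaled by $\beta^m$. So (i) gives
\[
Z_{m+m'}(L)\le C_0Z_m(L)Z_{m'}(L),
\]
with $C_0\ge1$ independent of $\kappa$ and of $L$ near $L_0$. Let $b=\dim L_0\mu_J$. If $x>0$ is fixed and $\kappa=x/m$, then \eqref{eq:Z} and bounded convergence give $\limsup_mZ_m(L_0)\le C_1\beta^{xb}$, with $C_1$ independent of $x$. Since $b>a$, we can choose $x$, and then $m>x$, so that
\[
C_0Z_m(L_0)<\beta^{xa}=\beta^{ma\kappa}.
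\]
For this $m$ and $\kappa$, dominated convergence shows that $Z_m$ is continuous. So the inequality persists for $L$ near $L_0$, and then $Z_{jm}(L)\le\beta^{jma\kappa}$ for all $j\ge1$. Every $\delta\le1$ is within a bounded factor of some $\beta^{jm}$.
\end{proof}

We also need a bound on Fourier transforms $\widehat\omega(\zeta)=\int e^{\mathrm i\zeta\cdot x}d\omega(x)$. Let $n\ge3$, fix $N$, and let $\eta=\mu_{\{0\}}$, which is the law of $\sum_j\beta^jS(\sigma_j)$. Let $\eta^{(m)}$ be the law of the first $m$ terms. With $L_A^*$ the adjoint of $L_A$, define
\[
\Pi(x)=\prod_{j\ge0}\Big(1-\frac2{n!}\big(1-|\cos\beta^jx|\big)\Big),\qquad\Pi_A(\zeta)=\min_{a<b}\Pi\big((L_A^*\zeta)_{ab}\big).
\]
For $\Theta\in\cA$, two permutations that differ by an adjacent exchange of $a$ and $b$ together contribute a term of modulus $2|\cos\Theta_{ab}|$ to $\sum_\sigma e^{\mathrm i\langle\Theta,S(\sigma)\rangle}$. Hence, for $A\in\cK$,
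\begin{equation}\label{eq:F}
|\widehat{L_A\eta}(\zeta)|\le\Pi_A(\zeta),\qquad|\widehat{L_A\eta^{(m)}}(\zeta)|\le C(1+\beta^m|\zeta|)^C\,\Pi_A(\zeta).
\end{equation}
For the second bound, note that the first $m$ factors of $\Pi(x)$ have product $\Pi(x)/\Pi(\beta^mx)$. Also $1/\Pi(x)\le C(1+|x|)^C$, since the $j$th factor is at least $2/3$ and is $1-O(\beta^{2j}x^2)$.

\begin{lemma}\label{lem:decay}
Let $n\ge3$ and fix $N$. There is $\gamma\in(0,1)$ such that, for $R\ge2$,
\[
\mu\{A:\Pi_A(\zeta)>R^{-\gamma}\text{ for some }\zeta\text{ with }R\le|\zeta|\le4R\}=O(R^{-\gamma}).
\]
\end{lemma}

\begin{proof}
We start with the argument of \cite{Erdos} and \cite{Kahane}. Fix $C,\varepsilon>0$. We claim that, for small enough $\gamma$, the set of $x$ with $|x|\le CR$ and $\Pi(x)>R^{-\gamma}$ is covered by $O(R^\varepsilon)$ intervals of length $\pi$.

We may assume $R$ is large. Let $M\asymp\log R$ be least with $\beta^MCR\le1$. For $0\le j\le M$, write $\beta^jx/\pi=z_j+e_j$, with $z_j$ an integer and $|e_j|\le1/2$. Then $z_M=0$ and
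\[
|z_j-z_{j+1}/\beta|\le|e_j|+|e_{j+1}|/\beta .
\]
Given $z_{j+1}$, there are thus at most $2+1/\beta$ choices for $z_j$, and at most one if $|e_j|,|e_{j+1}|<\beta/4$. Each index with $|e_j|\ge\beta/4$ contributes to $\Pi(x)$ a factor bounded away from $1$, so there are $O(\gamma M)$ such indices. Counting the possible sets of these indices, and then the choices of the $z_j$, gives $\exp(O(\gamma\log(1/\gamma))M)$ possible values of $z_0$. This proves the claim.

Now let $A\in\cK$ and $\zeta$ be as in the event to be estimated, and put $\Theta=L_A^*\zeta$ and $\bt=\Phi(A)$. Since $L_A$ is onto and $\cK$ is compact, $|\Theta|\asymp R$. The claim applies to every entry $\Theta_{ab}$ with $a<b$. So $\Theta$ is within $O(1)$ of one of $O(R^{\varepsilon n^2})$ matrices $\Theta'$, which do not depend on $A$ and have $|\Theta'|\asymp R$.

For each $\Theta'$, fix distinct $a,b,c$ such that $\Theta'_{ab}$ is an entry of largest modulus. The matrix $B\in\cA$ with $B_{ab}=t_c$, $B_{bc}=t_a$, $B_{ca}=t_b$ and zero on all other pairs satisfies $B\bt=0$. By Lemma~\ref{lem:Phi}(iii) it is orthogonal to $\Theta$, so
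\[
\Theta'_{ab}t_c+\Theta'_{bc}t_a+\Theta'_{ca}t_b=O(1).
\]
By Lemma~\ref{lem:poly} with $D=1$, this confines $A$ to a set of measure $O(R^{-\alpha})$. Sum over $\Theta'$, taking $\varepsilon=\alpha/(2n^2)$ and $\gamma\le\alpha/2$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
Suppose $r_i^{k_i}=r<1/2$ for positive integers $k_1,\dots,k_n$, and let $U$ be an open subset of $\Sigma$ that meets $\cP$.
\begin{enumerate}[(i)]
\item The Hausdorff dimension of $\cP\cap U$ is at least
\[
\min\Big\{n-1,\ \frac{\log n!}{\log(1/r)}\Big\},
\]
with equality if the $k_i$ are pairwise coprime.
\item If $r>(n!)^{-1/(n-1)}$, then $\cP\cap U$ has positive Lebesgue measure.
\item If $r>(n!)^{-1/(2n-2)}$, then $\cP\cap U$ has non-empty interior.
\end{enumerate}
\end{theorem}

\begin{proof}
Carry out the construction of $\Phi$ with $\bt^0\in\cP\cap U$. The open set $\Phi^{-1}(U)$ meets $\cK$, so it has positive $\mu$-measure. Choose $A^1\in\cK\cap\Phi^{-1}(U)$ satisfying Lemma~\ref{lem:lin}. If $n\ge3$, then by Lemma~\ref{lem:decay} and the Borel--Cantelli lemma along $R=2^j$, we may also require that
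\begin{equation}\label{eq:A1}
\Pi_{A^1}(\zeta)=O(|\zeta|^{-\gamma})\quad\text{for every $N$, with }\gamma=\gamma(N).
\end{equation}
In each part, $v$ will be a word with $A^1\in f_v(\cK)$, long enough that $\Phi(f_v(\cK))\subset U$. By Lemma~\ref{lem:Phi}(ii), the measure $\nu=\Phi\mu_v$ is then supported in $\cP\cap U$. For large $m$, it is the average of $\Phi\mu_w$ over the words $w$ of length $m$ that extend $v$. For such a word and any $A\in f_w(\cK)$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\Phi(f_w(B))=z+r^mL_AB+O(r^{2m})\qquad(B\in\cK),
\end{equation}
where $z$ does not depend on $B$ and the error bound is uniform.

\medskip\noindent\emph{Part (i).} Let $0<a<\min(d,s)$. Apply Lemma~\ref{lem:Z}(ii) with $N=1$ and $L_0=L_{A^1}$. Take $v$ so long that its conclusion holds for every $L_A$ with $A\in f_v(\cK)$. For $m'\le m$, equation \eqref{eq:taylor} gives
\[
Z(\Phi\mu_w,r^{m+m'})\asymp Z(L_A\mu,r^{m'})=O(r^{m'a\kappa}).
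\]
By Lemma~\ref{lem:Z}(i), $Z(\nu,r^{m+m'})\le Cr^{m'a\kappa}Z(\nu,r^m)$. Each use of this inequality can double the exponent, so $O(\log m)$ uses give $Z(\nu,r^m)\le m^{O(1)}r^{ma\kappa}$ for large $m$. For $a'<a$, Markov's inequality and \eqref{eq:Z} now yield
\[
\nu\{z:\nu(\Ball(z,r^m))>r^{ma'}\}\le m^{O(1)}r^{m(a-a')\kappa}.
\]
This is summable in $m$. So $\nu$ has lower local dimension at least $a'$ almost everywhere, and by the mass distribution principle $\cP\cap U$ has Hausdorff dimension at least $a'$. This proves the lower bound.

If the $k_i$ are pairwise coprime, then $\cP\subseteq\Phi(\cK)$. For each $m$, this set is covered by $(n!)^m$ sets of diameter $O(r^m)$, so its dimension is at most $\min(d,s)$.

\medskip\noindent\emph{Part (ii).} The hypothesis says that $s>d$, and together with $r<1/2$ it forces $n\ge3$. Choose $N$ such that $J=\{1,\dots,N-1\}$ has $s_J>d$. Then $\mu=\mu_J*\eta$. Take $\gamma$ from Lemma~\ref{lem:decay}, and apply Lemma~\ref{lem:Z}(ii) with $L_0=L_{A^1}$ and $a=d-\gamma$. Again take $v$ so long that its conclusion holds for every $L_A$ with $A\in f_v(\cK)$. We show that $\nu$ has a density.

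Let $\phi$ be a Schwartz function with $\widehat\phi=1$ on $|\zeta|\le1$ and $\widehat\phi=0$ on $|\zeta|\ge2$. Put $\phi_R(x)=R^d\phi(Rx)$ and $\psi_R=\phi_{2R}-\phi_R$. Then $\widehat\psi_R$ is supported on $R\le|\zeta|\le4R$, so
\[
L_A\mu*\psi_R=(L_A\mu_J*\phi_{4R})*(L_A\eta*\psi_R).
\]
The function $|\phi|$ is dominated by a summable combination of indicators of unit balls. So for $A\in f_v(\cK)$,
\[
\|L_A\mu_J*\phi_{4R}\|_{1+\kappa}^{1+\kappa}=O\big(R^{d\kappa}Z(L_A\mu_J,1/R)\big)=O(R^{\gamma\kappa}).
\]
Suppose also that $A$ lies outside the exceptional set of Lemma~\ref{lem:decay} for this $R$. Convolution with $L_A\eta*\psi_R$ has norm $O(1)$ on $L^1$, and norm $O(R^{-\gamma})$ on $L^2$ by \eqref{eq:F}. By Riesz--Thorin interpolation, its norm on $L^{1+\kappa}$ is $O(R^{-2c})$, where $c=\gamma\kappa/(1+\kappa)$. Therefore $\|L_A\mu*\psi_R\|_{1+\kappa}=O(R^{-c})$.

The same bound holds in $L^1$. Indeed, the measures $L_A\mu$ have uniformly bounded supports, so we can use H\"older's inequality on a fixed large ball and the rapid decay of $\psi_R$ outside it. The exceptional $A$ have $\mu_v$-measure $O(R^{-\gamma})$, since $\mu_v$ is at most a constant times $\mu$, and for them the $L^1$ norm is $O(1)$. Hence
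\begin{equation}\label{eq:avg}
\int\|L_A\mu*\psi_R\|_1\,d\mu_v(A)=O(R^{-c}).
\end{equation}

For large $R$, choose $m$ with $r^m\asymp R^{-2/3}$. Translating $\psi_R$ by $O(r^{2m})$ changes it by $O(Rr^{2m})=O(R^{-1/3})$ in $L^1$. So \eqref{eq:taylor} and a change of scale give
\[
\|\Phi\mu_w*\psi_R\|_1\le\|L_A\mu*\psi_{r^mR}\|_1+O(R^{-1/3})\qquad\text{for all }A\in f_w(\cK).
\]
Integrate over $A$ with respect to $\mu_w$, average over $w$, and apply \eqref{eq:avg} at the scale $r^mR\asymp R^{1/3}$. This gives $\|\nu*\psi_R\|_1=O(R^{-c/3})$. Consequently $\nu*\phi_{2^j}$ is a Cauchy sequence in $L^1$. It converges weakly to $\nu$, so $\nu$ has a density and its support has positive measure.

\medskip\noindent\emph{Part (iii).} We construct a finite covering that survives perturbation, in the spirit of \cite{MY}. The hypothesis says that $s>2d$. Choose an odd $N$ and a partition of $\{1,\dots,N-1\}$ into halves $J_1,J_2$ with $s_{J_1}=s_{J_2}>d$. Write $L=L_{A^1}$ and $\omega_0=L\eta$.

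For $i=1,2$, the measure $L\mu_{J_i}$ has dimension $d$. By Egorov's theorem, we can condition it on a set of positive measure to obtain a probability measure $\omega_i$ that gives mass $O(\delta^{d-\gamma/2})$ to every ball of radius $\delta$. For $i=0,1,2$, let $\omega_i^{(m)}$ be the law of the corresponding sum truncated to positions $j<Nm$, under the same conditioning. Truncation moves mass by $O(\beta^m)$. So for $i=1,2$ and $R\ge1$, Plancherel's theorem gives
\[
\int_{|\zeta|\le R}\big|\widehat{\omega_i^{(m)}}\big|^2\le C\|\omega_i^{(m)}*\phi_R\|_1\|\omega_i^{(m)}*\phi_R\|_\infty=O\big(R^{\gamma/2}(1+\beta^mR)^d\big).
\]
Let $\tau_m=\omega_0^{(m)}*\omega_1^{(m)}*\omega_2^{(m)}$. It is supported on the points $Lf_w(0)$ with $w$ of length $Nm$, and it converges weakly to $\tau=\omega_0*\omega_1*\omega_2$. By \eqref{eq:F}, \eqref{eq:A1} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tail}
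\int_{R\le|\zeta|\le2R}|\widehat\tau_m|=O\big(R^{-\gamma/2}(1+\beta^mR)^C\big).
\end{equation}
Letting $m\to\infty$ and summing over dyadic $R$ shows that $\widehat\tau$ is integrable. So $\tau$ has a continuous density $g$, which is positive on some ball $\Ball(x_0,2\varrho)$.

Let $\chi$ be a smooth probability density supported in $\Ball(0,\varrho/2)$, and put $\chi_m(x)=\beta^{-md}\chi(\beta^{-m}x)$. The rapid decay of $\widehat\chi_m(\zeta)=\widehat\chi(\beta^m\zeta)$ cancels the factor $(1+\beta^mR)^C$ in \eqref{eq:tail}. Thus the functions $\widehat\tau_m\widehat\chi_m$ have uniformly small tails in $L^1$. They are bounded by $1$ and converge pointwise to $\widehat\tau$, so they converge in $L^1$. Hence $\tau_m*\chi_m\to g$ uniformly.

Fix $m$ so large that $\tau_m*\chi_m>0$ on $\Ball(x_0,2\varrho)$ and $\beta^m|x_0|\le\varrho$. Put $F=\Ball(x_0,\varrho)$. For each $x\in F$, the point $x-\beta^mx_0$ is within $\varrho\beta^m/2$ of $Lf_w(0)$ for some word $w$ of length $Nm$. So every linear map $L'$ close enough to $L$ satisfies
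\[
F\subseteq\bigcup_w\big(L'f_w(0)+\beta^mF\big).
\]
Iterating this inclusion gives $F\subseteq L'\cK$.

Since $L$ is onto, there is a bounded non-empty open set $\Omega\subset\cA$ with $L\Omega\subset\Ball(x_0,\varrho/2)$. If $v$ is long enough, then for every $B\in\Omega$ the matrix $A=f_v(B)$ is so close to $A^1$ that
\[
\bt=\Phi(A)\in U\qquad\text{and}\qquad L_AB\in F\subseteq L_A\cK .
\]
By Lemma~\ref{lem:Phi}(iii), there is then $B'\in\cK$ with $B'\bt=B\bt$. Hence $f_v(B')\bt=A\bt$, and parts (i) and (ii) of that lemma give $\bt=\Phi(f_v(B'))\in\cP$. So $\cP\cap U$ contains $\Phi(f_v(\Omega))$, which is open because $\Phi$ is an open map.
\end{proof}

\section{The Case of Equal Detection Probabilities}\label{sec:equal}

When the detection probabilities are equal, $\bp^*$ is always optimal \citep[Theorem~5]{BLL}. We can also exhibit a point of $\cP$, so Theorem~\ref{thm:main} applies with no further assumption.

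\begin{corollary}\label{cor:equal}
Let $q_1=\dots=q_n=q\in(0,1)$, and let $\cP\subseteq\Sigma$ be the set of normalized search times for which the Searcher has an optimal pure strategy. Put $\bar q_n=1-(n!)^{-1/(n-1)}$.
\begin{enumerate}[(i)]
\item We have $\cP=\Sigma$ if and only if $q\le1/2$.
\item If $q<1-(n!)^{-1/(2n-2)}$, then $\cP$ has non-empty interior.
\item If $q<\bar q_n$, then $\cP$ has positive Lebesgue measure.
\item If $q>\bar q_n$, then $\cP$ has measure zero and Hausdorff dimension $\log n!/\log(1/(1-q))$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:all}, since $\rho_{ij}=1-q$. As $\bar q_n\ge1/2$, we may assume for the other parts that $r=1-q<1/2$.

Let $\xi$ search $1,2,\dots,n$ once and then repeat $n,n-1,\dots,1$ forever. This is the sequence used by \cite{Ruckle} for $q=1/2$ and, up to relabeling, by \cite{BLL} for two and three boxes. In the first round, the look in box $i+1$ ends $t_{i+1}$ later than the look in box $i$. In every other round it ends $t_i$ earlier. So
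\[
u(i+1,\xi)-u(i,\xi)=qt_{i+1}-rt_i,
\]
which vanishes when $t_i$ is proportional to $(r/q)^i$. By Theorem~\ref{thm:CLG}, $\xi$ is optimal for these search times. Now apply Theorem~\ref{thm:main} with $U=\Sigma$ and $k_1=\dots=k_n=1$. In case (iv) the dimension is less than $n-1$, so the measure is zero.
\end{proof}

\begin{example}
The table compares the bounds on $q$, rounded to three decimal places.
\begin{center}
\begin{tabular}{lcccc}
\hline
Optimal pure strategy for & $n=3$ & $n=5$ & $n=10$ & $n=100$\\
\hline
all search times, by \cite{BLL} & 0.333 & 0.200 & 0.100 & 0.010\\
all search times (sharp) & 0.500 & 0.500 & 0.500 & 0.500\\
an open set of search times & 0.500 & 0.500 & 0.568 & 0.841\\
a set of positive measure (sharp) & 0.592 & 0.698 & 0.813 & 0.975\\
\hline
\end{tabular}
\end{center}
The bounds in the last two rows tend to $1$. So for every $q<1$ and all large $n$, there are games with an optimal pure strategy that continue to have one after any small change in the search times.
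\end{example}

\section{Conclusion}\label{sec:conclusion}

For equal detection probabilities, the existence of optimal pure strategies has two thresholds. Existence for all search times is decided by pairs of boxes, and ends at $q=1/2$. Existence on a set of positive measure is decided by all the boxes together. Each round offers $n!$ orderings with which to balance $n-1$ payoff differences, and each round matters $r$ times as much as the one before. Corollary~\ref{cor:equal} shows that comparing $n!\,r^{n-1}$ with $1$ gives the right threshold.

Several questions remain. For $n\ge3$ and $q=\bar q_n$, the set $\cP$ has full dimension, but we have not determined its measure. We do not know whether $\cP$ has interior points for all $q<\bar q_n$, and our proof gives no estimate of the size of the open sets it finds. For unequal detection probabilities, it would be useful to know exactly when $\cP$ is non-empty, and to find its dimension when the $k_i$ share factors.

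\end{document}
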